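\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ta}{\mathbf{a}}
\newcommand{\tb}{\mathbf{b}}
\newcommand{\tx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Weisfeiler--Leman Dimension of Euclidean Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many neural networks see a set of points only through its pairwise distances, and are indifferent to the order in which the points are listed. What such a network can distinguish is measured by the Weisfeiler--Leman (WL) test of order $\ell$, which keeps one feature for every $\ell$-tuple of points. Order $d-1$ is known to determine every point cloud in $\R^d$ up to congruence. This is optimal in the plane and in three dimensions. Whether it is optimal in higher dimensions has been open.

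This paper shows that it is not. First, order $d-2$ is proved to be complete for every $d\ge6$ (Theorem~\ref{thm:six}). Second, the saving grows linearly: the \emph{Two-Thirds Theorem} (Theorem~\ref{thm:main}) states that every order $\ell\ge 2d/3+8d^{1/3}$ is complete. A linear order is necessary. Both results hold for all finite clouds, with no genericity assumption. The main tool is a dichotomy. Either fixing a few points lets the test split the space into orthogonal parts or finish the reconstruction, or the directions of the cloud generate a long chain of spherical designs of high strength. Such a chain is shown to have length $O(d^{1/3})$. The dimensions $d=4$ and $d=5$ are not settled here.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A distance matrix determines a point cloud up to a Euclidean isometry. A network that must also ignore the numbering of the points may nevertheless fail to separate two different shapes. \citet{pozdnyakov2022} showed that this happens to distance-based message passing in $\R^3$, even when all distances are supplied. The usual remedy is to attach features to tuples of points. Networks of this kind match the WL test of order $\ell$, and store $n^\ell$ features for a cloud of $n$ points \citep{maron2019,li2023}. The least order $w(d)$ that separates all non-congruent clouds in $\R^d$ is therefore the exponent in their cost.

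\citet{dellerose2023} proved that $w(d)\le d-1$ for $d\ge2$. Their bound is attained for $d=2,3$, and they left its optimality in higher dimensions open. It has a simple interpretation: each point held fixed reveals one coordinate of all the others, and the last two coordinates are recovered by the test of order one.

\paragraph{Is order $d-1$ needed?}
It is not needed in any dimension $d\ge6$, where $w(d)\le d-2$ (Theorem~\ref{thm:six}).

\paragraph{How much can be saved?}
Asymptotically, at least one third of the order can be removed:
\[
   \Omega(d)\;\le\; w(d)\;\le\;\bigl\lceil \tfrac23 d+8d^{1/3}\bigr\rceil .
\]
The upper bound is Theorem~\ref{thm:main}. The lower bound is a direct consequence of \citet{cfi1992}; see Remark~\ref{rem:lower}.

\paragraph{Where does the saving come from?}
If the test can single out a subspace, then a fixed point reveals two coordinates, one in the subspace and one in its complement. The difficulty lies in highly regular clouds, where no subspace stands out even after several points have been fixed. The \emph{Design Amplification Theorem} (Theorem~\ref{thm:amp}) shows that each further step of such regularity forces one more moment of the directions to agree with that of the sphere. This cannot continue for long (Proposition~\ref{prop:depth}).

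\paragraph{Relationship to earlier work.}
Other complete invariants built from tuples of about $d$ points are due to \citet{widdowson2023} and \citet{hordan2024}. \citet{li2025} use centroids of colour classes as anchors, and obtain completeness for sufficiently asymmetric clouds in $\R^3$. Such anchors appear in Lemma~\ref{lem:pin}. Configurations in which they give nothing new are balanced in the sense of \citet{cohn2010}. The planar step is the empty-cone argument of \citet{dellerose2023}, adapted to coloured points. For graphs on $n$ vertices, bounds of the form $cn+o(n)$ were obtained by charging each fixed vertex against the colour classes it splits \citep{pikhurko2006,kiefer2024,schneider2025}. The accounting of Section~\ref{sec:main} is in the same spirit, but those bounds do not apply here, since $n$ is unbounded in terms of $d$. Spherical designs, their slices and the polynomial method come from \citet{dgs1977}.

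\paragraph{How the results depend on each other.}
Section~\ref{sec:canonical} turns the test into linear algebra. Section~\ref{sec:design} contains the geometric core. Sections~\ref{sec:main} and~\ref{sec:six} derive the two completeness theorems and can be read independently. Appendix~\ref{app:recon} proves two elementary reconstruction lemmas.

\section{Background and Notation}
\label{sec:background}

\paragraph{The test.}
A \emph{cloud} is a finite set $S\subset\R^d$. For $\ell\ge2$, the (folklore) WL test of order $\ell$ colours each $\tx\in S^\ell$ by its matrix of pairwise distances $\chi_0(\tx)$, and then iterates
\[
 \chi_{t+1}(\tx)=\Bigl(\chi_t(\tx),\ \ms{(\chi_t(\tx[1\to y]),\dots,\chi_t(\tx[\ell\to y])):y\in S}\Bigr).
\]
Here $\tx[i\to y]$ has its $i$th entry replaced by $y$, and double braces denote a multiset. For $\ell=1$ the multiset consists of the pairs $(\|x-y\|,\chi_t(y))$. Two clouds are \emph{equivalent} if their multisets of colours agree in every round. The test is \emph{complete} in $\R^d$ if equivalent clouds in $\R^d$ are congruent, reflections being allowed.

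From now on $\ell\ge2$, and $S,S'$ are equivalent clouds. Let $\chi$ be the stable colouring, computed for both together. Shorter tuples are coloured by repeating their last entry, and the empty tuple has the same colour in both clouds. The word ``determines'' always refers to a single rule valid in both clouds. Three standard properties are used.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} The colour of a tuple determines the distances between its entries. It also determines the colour of any tuple of length at most $\ell$ obtained by permuting, repeating or deleting entries.
\item\label{P2} If $|\ta|<\ell$, then $\chi(\ta)$ determines $\ms{\chi(\ta,x):x}$.
\item\label{P3} If $|\ta|\le\ell-2$, then $\chi(\ta,x,y)$ determines $\ms{(\chi(\ta,x,z),\chi(\ta,z,y)):z}$.
\end{enumerate}
They hold because two tuples have the same stable colour exactly when they satisfy the same formulas of counting logic with $\ell+1$ variables \citep{cfi1992}.

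\paragraph{Centring.}
Translate both clouds so that their centroids are at the origin. The Gram matrix $G=(\ip xy)_{x,y\in S}$ is then obtained from the squared distances by subtracting row and column means, adding the overall mean and multiplying by $-1/2$ \citep{torgerson1952}. Hence $\chi(x,y)$ determines $\ip xy$. For subspaces $U\subseteq V$, the orthogonal projector onto $U$ is $P_U$, and $V\ominus U=V\cap U^\perp$.

\paragraph{Spherical designs.}
A nonempty finite set $Z$ of unit vectors in an $m$-dimensional space is an \emph{$r$-design} if every polynomial of degree at most $r$ has the same mean on $Z$ as on the unit sphere. It is a $2$-design exactly when $\sum_z z=0$ and $\sum_z zz^\top=(|Z|/m)I$. A $2$-design therefore spans the space and has at least $m+1$ points, with equality only for a regular simplex.

For a unit vector $e$, the homogeneous harmonic polynomials of degree $s$ that are invariant under the orthogonal maps fixing $e$ are the multiples of the \emph{zonal harmonic}
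\begin{equation}
\label{eq:zonal}
 C_s(e,v)=\ip ev^s-g_s\ip ev^{s-2}\|v\|^2+\cdots,
 \qquad g_s=\frac{s(s-1)}{2m+4s-8}\quad(s\ge2).
\end{equation}
The omitted terms are multiples of $\ip ev^{s-2i}\|v\|^{2i}$ with $i\ge2$. The set $Z$ is an $r$-design exactly when $\sum_z C_s(z,\cdot)=0$ for $1\le s\le r$ \citep{dgs1977}.

Write $\mu(Z)$ for the largest inner product between distinct points of $Z$. For $|\alpha|<1$, the \emph{slice} of $Z$ at $(e,\alpha)$ is
\[
 Z_{e,\alpha}=\bigl\{(z-\alpha e)/\sqrt{1-\alpha^2}: z\in Z,\ \ip ze=\alpha\bigr\}\subset e^\perp .
\]
Only nonempty slices are considered. If $c=\mu(Z)>-1$, then distinct points of $Z_{e,c}$ have inner product at most
\begin{equation}
\label{eq:link}
 \frac{c-c^2}{1-c^2}=\frac{c}{1+c}.
\end{equation}

\section{Canonical Subspaces}
\label{sec:canonical}

Let $\ta$ be a tuple in $S$ with $|\ta|\le\ell-2$. A matrix indexed by $S$ is \emph{canonical over $\ta$} if its $(x,y)$ entry is a function of $\chi(\ta,x,y)$. An operator $T$ on $\operatorname{span}S$ is canonical if the matrix $[T]=(\ip x{Ty})_{x,y}$ is canonical. A subspace is canonical if its projector is. By \ref{P1}, these objects stay canonical when entries are added to $\ta$.

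Let $\ta'$ be a tuple of the same colour, in $S$ or in $S'$. By \ref{P2}, the same colours occur over $\ta$ and over $\ta'$, with the same multiplicities. The function defining a canonical matrix $M$ therefore defines a matrix $M'$ over $\ta'$, its \emph{partner}.

\begin{lemma}[Transport]
\label{lem:transport}
The canonical operators form an algebra that contains the identity and is closed under adjoints. Each has a unique partner $T'$ with $[T']=[T]'$, and $T\mapsto T'$ preserves sums, products, adjoints and traces. In particular, partners of canonical subspaces have the same dimensions, inclusions and orthogonality relations. The range and the eigenspaces of a symmetric canonical operator are canonical.
\end{lemma}

\begin{proof}
By \ref{P1}--\ref{P3}, canonical matrices form an algebra containing $I$ and $G$, and $M\mapsto M'$ is an isomorphism preserving transposes and traces. So $G$ and $G'$ have the same minimal polynomial. The pseudoinverse $G^+$ is a polynomial in $G$, and the same polynomial gives $(G')^+$. A matrix $M$ has the form $[T]$ exactly when $M=GG^+MGG^+$, and
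\[
 [T_1T_2]=[T_1]\,G^+[T_2],\qquad \tr T=\tr(G^+[T]).
\]
These identities give the claims about operators. The last claim holds because spectral projectors of $T$ are polynomials in $T$.
\end{proof}

\begin{definition}[States]
A \emph{state} is a pair $(\ta,V)$ with $V$ canonical over $\ta$. Its \emph{dimension} is $\dim V$ and its \emph{level} is $\ell-|\ta|\ge2$. Write $P=P_V$. The state is \emph{solved} if, for every $\ta'$ in $S'$ with the colour of $\ta$, there is a bijection $\pi\colon S\to S'$ such that
\[
 \chi(\ta',\pi x)=\chi(\ta,x),\qquad \ip{P'\pi x}{P'\pi y}=\ip{Px}{Py}
 \qquad(x,y\in S).
\]
It is \emph{reducible} if $V$ has a canonical subspace other than $0$ and $V$, and \emph{irreducible} otherwise.
\end{definition}

The clouds are congruent if the initial state $(\emptyset,\operatorname{span}S)$ is solved. In an irreducible state, every symmetric canonical operator with range in $V$ is a multiple of $P$, by Lemma~\ref{lem:transport}.

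For a state and a point $a\in S$, define the space of \emph{anchors}
\[
 D_a=\Bigl\{\sum_{x\in S}F(\chi(\ta,a,x))\,Px : F \text{ a real function of colours}\Bigr\}\subseteq V .
\]

\begin{lemma}[Removing anchors]
\label{lem:pin}
Let $(\ta,V)$ be a state and $a\in S$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $P_Ua\in D_a$ for every canonical $U\subseteq V$.
\item If the level is at least $3$ and $D$ is a subspace of $D_a$, then $(\ta a,V\ominus D)$ is a state. If it is solved, so is $(\ta,V)$.
\item If $\dim V-\dim D_a\le2$, then $(\ta,V)$ is solved.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $P_Ua=\sum_x([P_U]G^+)_{ax}\,Px$.

Given $\ta'$, choose $a'$ with $\chi(\ta',a')=\chi(\ta,a)$. For $v\in D_a$, let $v'\in V'$ be defined by the same function $F$. By \ref{P3}, $\ip vy$ is a function of $\chi(\ta,a,y)$, and the same function serves for $v'$. By \ref{P2}, $v\mapsto v'$ then preserves inner products. Let $e_1,\dots,e_r$ be an orthonormal basis of $D$ and $Q=P_{V\ominus D}$. Then
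\begin{equation}
\label{eq:peel}
 \ip{Qx}{Qy}=\ip{Px}{Py}-\sum_i\ip{e_i}x\ip{e_i}y ,
\end{equation}
and the same identity holds in $S'$ with the orthonormal vectors $e_i'$. A bijection that preserves $\chi(\ta,a,\cdot)$ and the left side of \eqref{eq:peel} thus preserves $\ip{Px}{Py}$. At level at least $3$, \eqref{eq:peel} also shows that $Q$ is canonical over $\ta a$. This proves (ii).

For (iii), take $D=D_a$ and give $Qx$ the colour $\chi(\ta,a,x)$. By \ref{P3} and \eqref{eq:peel}, this colour determines $\|Qx\|$ and $\ms{(\chi(\ta,a,y),\ip{Qx}{Qy}):y}$. Both projected families are planar, so Lemma~\ref{lem:plane} supplies the bijection.
\end{proof}

To \emph{pin} a point $a$ with $Pa\ne0$ means to pass to the state $(\ta a,V\ominus\R Pa)$. This lowers both the level and the dimension by one. Pinning down to dimension three and applying (iii) gives the bound of \citet{dellerose2023} in the form needed below.

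\begin{corollary}
\label{cor:basic}
Every state of dimension $m$ and level at least $m-1$ is solved.
\end{corollary}

\begin{lemma}[Gluing]
\label{lem:glue}
Let $V=V_1\oplus V_2$ be an orthogonal sum of canonical subspaces, and suppose no point of $S$ has nonzero projections on both. If $(\ta,V_1)$ and $(\ta,V_2)$ are solved, so is $(\ta,V)$.
\end{lemma}

\begin{proof}
The colour $\chi(\ta,x)$ determines which projections of $x$ vanish. Use the first bijection on $\{x:P_{V_1}x\ne0\}$ and the second on its complement. The result is a colour-preserving bijection. It preserves the projected inner products within each part, and those between the parts are zero in both clouds.
\end{proof}

When $Px\neq0$, put $\hat x=Px/\|Px\|$. The \emph{direction set} of the state is $Y=\{\pm\hat x:Px\ne0\}$, and it spans $V$. A state of dimension $m\ge2$ is \emph{elementary} if $Y=\{\pm u_1,\dots,\pm u_k\}$, where the inner products $\ip{u_i}{u_j}$, $i\ne j$, are all $0$ or all $-1/m$. Elementary states are solved (Lemma~\ref{lem:elementary}).

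\section{The Design Amplification Theorem}
\label{sec:design}

\subsection{Canonical sets of directions}

A nonempty set $Z\subseteq Y$ is \emph{canonical} if, for $\epsilon=\pm1$, the truth of $\epsilon\hat x\in Z$ depends only on $\epsilon$ and $\chi(\ta,x)$. The set $Y$ is an example. Let $\nu(x)$ count the points $y$ for which $Py$ is a nonzero multiple of $Px$. This number is determined by $\chi(\ta,x)$, and for every function $f$,
\begin{equation}
\label{eq:sum}
 \sum_{z\in Z}f(z)=\sum_{(x,\epsilon):\ \epsilon\hat x\in Z}\frac{f(\epsilon\hat x)}{\nu(x)} .
\end{equation}

\begin{lemma}
\label{lem:sets}
Let $Z$ be a canonical set of a state.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the state is irreducible and has dimension at least $2$, then $Z$ is a $2$-design in $V$.
\item If the level is at least $3$ and $e=\pm\hat a$, then every slice $Z_{e,\alpha}$ is a canonical set of the state obtained by pinning $a$.
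\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $v=\sum_z z$. By \eqref{eq:sum}, the operators $\sum_z zz^\top$ and $vv^\top$ are canonical, so both are multiples of $P$. The second has rank at most one, so $v=0$.

(ii) Let $Q$ project onto $V\ominus\R e$. The direction of $\epsilon Qx\ne0$ lies in the slice exactly when there are $y\in S$ and $\delta=\pm1$ such that $\delta\hat y\in Z$, $\ip{\delta\hat y}e=\alpha$, and $\delta Qy$ is a positive multiple of $\epsilon Qx$. For given signs these conditions depend only on $\chi(\ta,a,x,y)$. By \ref{P2}, the existence of $y$ depends only on $\chi(\ta,a,x)$.
\end{proof}

\subsection{One more moment for each pinned point}

\begin{definition}
A state of dimension and level at least $t+2$ is \emph{$t$-isotropic} if every state obtained from it by at most $t$ successive pinnings, itself included, is irreducible and not elementary.
\end{definition}

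\begin{theorem}[Design Amplification Theorem]
\label{thm:amp}
Every canonical set of a $t$-isotropic state is a $(t+2)$-design.
\end{theorem}

\begin{proof}
The case $t=0$ is Lemma~\ref{lem:sets}(i). Let $t\ge1$, so that $m=\dim V\ge3$, and let $Z$ be canonical. It is a $2$-design. By induction and Lemma~\ref{lem:sets}(ii), all slices $Z_{e,\alpha}$ with $e\in Y$ are $(t+1)$-designs. Fix $2\le s\le t+1$. It must be shown that
\[
 H(v)=\sum_{z\in Z}C_{s+1}(z,v)
\]
vanishes identically.

Let $e\in Y$, and let $\partial_e$ denote the derivative in the variable $v$ along $e$. For fixed $v$, on the set of unit vectors $z$ with $\ip ze=\alpha$, the function $\partial_eC_{s+1}(z,v)$ is a polynomial of degree at most $s$ in $z$. Its mean over the points of $Z$ in this set therefore equals its mean over the whole set. As a function of $v$, the latter mean is invariant under the orthogonal maps fixing $e$. The terms with $z=\pm e$ are invariant too. Thus $\partial_eH$ is invariant, harmonic and homogeneous of degree $s$, and so
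\[
 \partial_eH=\lambda_e\,C_s(e,\cdot)\qquad\text{for some }\lambda_e\in\R .
\]

Take non-parallel $e,f\in Y$, and put $\alpha=\ip ef$, $\xi=\ip ev$ and $\eta=\ip fv$. Since $m\ge3$, the polynomials $\xi$, $\eta$ and $\|v\|^2$ are algebraically independent. Expand $\partial_f\partial_eH=\partial_e\partial_fH$ by \eqref{eq:zonal} and keep the terms free of $\|v\|^2$:
\begin{equation}
\label{eq:mixed}
 \lambda_e\bigl(s\alpha\,\xi^{s-1}-2g_s\,\xi^{s-2}\eta\bigr)
 =\lambda_f\bigl(s\alpha\,\eta^{s-1}-2g_s\,\eta^{s-2}\xi\bigr).
\end{equation}
Suppose $H\ne0$. Since $Y$ spans $V$, some $\lambda_e$ is nonzero.

If $s\ge4$, the monomial $\xi^{s-2}\eta$ occurs only on the left of \eqref{eq:mixed}, which forces $\lambda_e=0$.

If $s=3$, then $\lambda_f=\lambda_e$ and $\lambda_e\alpha=0$ for all non-parallel $e,f$. Hence every $\lambda_f$ is nonzero and all non-parallel directions are orthogonal. The state is elementary.

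If $s=2$, then $g_2=1/m$, and \eqref{eq:mixed} reads $\lambda_f=-m\alpha\lambda_e$ and $\lambda_e=-m\alpha\lambda_f$. Hence all $|\lambda_f|$ are equal and nonzero. Also $\lambda_{-f}=-\lambda_f$. The directions with $\lambda_f>0$ have pairwise inner products $-1/m$, so the state is again elementary.

Each case is a contradiction, and therefore $H=0$.
\end{proof}

\subsection{Why isotropy cannot persist}

The next estimate is a standard use of orthogonal polynomials; see \citet{levenshtein1992}.

\begin{lemma}
\label{lem:lp}
Let $k\ge1$ and $m\ge2$. Every $(2k+3)$-design $Z$ in dimension $m$ satisfies
\[
 \mu(Z)\ge b_k:=\sqrt{\frac{k(k+m-1)}{(2k+m)(2k+m-2)}} .
\]
\end{lemma}

\begin{proof}
Let $p_0,p_1,\dots$ be the orthonormal Gegenbauer polynomials for the weight $\omega(u)=(1-u^2)^{(m-1)/2}$ on $[-1,1]$. Their three-term recurrence gives $\int up_kp_{k-1}\omega=b_k$ and $\int up_i^2\omega=0$. The polynomial
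\[
 f(u)=(1-u^2)\,(u-\mu(Z))\,(p_k(u)+p_{k-1}(u))^2
\]
has degree $2k+3$ and is nonpositive at every inner product of two points of $Z$, equal or not. Its spherical mean is thus nonpositive. A coordinate of a uniform unit vector has density proportional to $(1-u^2)^{(m-3)/2}$, so this mean is a positive multiple of $2b_k-2\mu(Z)$.
\end{proof}

\begin{proposition}[Depth of isotropy]
\label{prop:depth}
If a state of dimension $m$ is $6k$-isotropic, with $k\ge1$, then $m>6k^3$.
\end{proposition}

\begin{proof}
Put $Z_0=Y$. Given $Z_j$, choose a point $e$ of a closest pair in $Z_j$. Pin a point of $S$ with direction $\pm e$, and let $Z_{j+1}$ be the slice of $Z_j$ at $(e,\mu(Z_j))$. Each $Z_j$ is a $2$-design in dimension at least two, so $|\mu(Z_j)|<1$ and the construction is valid. By \eqref{eq:link} and induction, $\mu(Z_j)<1/(j+1)$.

Stop at $j=4k-1$. The state reached is $(2k+1)$-isotropic, and its dimension $q$ satisfies $2k+3\le q\le m$. Theorem~\ref{thm:amp} and Lemma~\ref{lem:lp} give
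\[
 \frac1{16k^2}>\frac{k+q-1}{2k+q-2}\cdot\frac{k}{2k+q}\ge\frac34\cdot\frac{k}{2m}.
\]
Hence $m>6k^3$.
\end{proof}

\section{The Two-Thirds Theorem}
\label{sec:main}

Define the \emph{surplus} of a state as its level minus two thirds of its dimension. Pinning a point costs $1/3$ of surplus. A reducible state pays this back.

\begin{lemma}[Using a splitting]
\label{lem:split}
Let $(\ta,V)$ be reducible with surplus $\sigma\ge2$. There are two states $(\ta\tb,V_1)$ and $(\ta\tb,V_2)$, with $V_i\subsetneq V$ and surplus at least $\sigma+1/3$, such that $(\ta,V)$ is solved if both are.
\end{lemma}

\begin{proof}
Put $m=\dim V$, and write $V$ as an orthogonal sum of two canonical subspaces, the smaller of dimension $b$, with $1\le b\le m/2$. As long as some point has nonzero projections on both summands, append it to the tuple and remove both projections by Lemma~\ref{lem:pin}(i) and (ii). Each summand loses one dimension and stays canonical. The process stops after $j\le b$ steps, and the initial level, which is at least $b+2$, permits all of them. Lemma~\ref{lem:glue} applies to the remaining summands $V_1,V_2$. Each has dimension at most $m-b-j$, so its surplus is at least
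\[
 \sigma-j+\tfrac23(b+j)=\sigma+\tfrac13(2b-j)\ge\sigma+\tfrac13 . \qedhere
\]
\end{proof}

Proposition~\ref{prop:depth} may spend $O(m^{1/3})$ points to find one splitting, which is too costly to repeat at every step. The next lemma shows that one splitting can be reused until the dimension has been halved.

\begin{lemma}[Reusing a splitting]
\label{lem:reuse}
Let $(\ta,V)$ be irreducible, of dimension $m$ and surplus at least $h\ge3$. Suppose that pinning some point $a$ gives a reducible state. Suppose also that all states of dimension at most $(m+1)/2$ and surplus at least $h$ are solved. Then $(\ta,V)$ is solved.
\end{lemma}

\begin{proof}
Choose $U_a\subset V\ominus\R Pa$, canonical over $\ta a$, of dimension $b$ with $1\le b\le(m-1)/2$. Let $A=\{x\in S:\chi(\ta,x)=\chi(\ta,a)\}$. For $x\in A$, Lemma~\ref{lem:transport} gives a partner $U_x\subset V\ominus\R Px$ of dimension $b$, canonical over $\ta x$. The entries of $[P_{U_x}]$ are one fixed function of $\chi(\ta,x,y,z)$. By \ref{P1} and \ref{P2}, their sum over $x\in A$ is a function of $\chi(\ta,y,z)$. The same applies to $\hat x\hat x^\top$. Irreducibility and a comparison of traces give
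\begin{equation}
\label{eq:frame}
 \frac1{|A|}\sum_{x\in A}P_{U_x}=\frac bm\,P,\qquad
 \frac1{|A|}\sum_{x\in A}\hat x\hat x^\top=\frac1m\,P .
\end{equation}
Throughout this proof $\hat x$ refers to the projection onto $V$.

It is now shown, by induction on $q=\dim W$, that every state $(\ta\tb,W)$ with $W\subseteq V$ and surplus at least $h$ is solved. For $q\le(m+1)/2$ this is the hypothesis. Otherwise put $Q=P_W$. By \eqref{eq:frame}, the mean over $A$ of
\[
 \|Q\hat x\|^2+\tfrac1b\tr(QP_{U_x})
\]
is $2q/m>1$. So there are $x\in A$ and a unit vector $u\in U_x$ with $\|Q\hat x\|^2+\|Qu\|^2>1$. The vectors $\hat x,u$ are orthonormal. The Gram matrix of $Q\hat x,Qu$ thus has eigenvalues at most one and trace greater than one, so these two vectors are linearly independent.

In particular $Qx\ne0$. Pin $x$, and let $Q_1$ project onto $W_1=W\ominus\R Qx$. The subspace $Q_1U_x$ is the range of $Q_1P_{U_x}Q_1$, so it is canonical over $\ta\tb x$. It contains $Q_1u\neq0$, and its dimension is at most $b<q-1=\dim W_1$. The new state is therefore reducible, with surplus at least $h-1/3$. Lemma~\ref{lem:split} reduces it to two states on proper subspaces of $W$, each with surplus at least $h$. These are solved by induction.
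\end{proof}

\begin{theorem}[Two-Thirds Theorem]
\label{thm:main}
For every $d\ge1$ and every integer $\ell\ge\frac23d+8d^{1/3}$, the WL test of order $\ell$ is complete in $\R^d$.
\end{theorem}

\begin{proof}
It suffices to show, by induction on $m$, that every state of dimension $m$ and surplus at least $8m^{1/3}$ is solved. If $m\le100$, then $8m^{1/3}\ge m/3$. The level is then at least $m$, and Corollary~\ref{cor:basic} applies.

Let $m>100$ and $k=\lceil(m/6)^{1/3}\rceil$. Both the dimension and the level exceed $2m/3\ge6k+2$. By Proposition~\ref{prop:depth}, some sequence of $j\le6k$ pinnings ends in an elementary or reducible state. Choose $j$ minimal. If the final state is elementary, Lemmas~\ref{lem:elementary} and~\ref{lem:pin} finish the proof. If it is reducible and $j=0$, Lemma~\ref{lem:split} and the induction hypothesis do.

In the remaining case, the state after $j-1$ pinnings is irreducible, and one more pinning makes it reducible. Since $2k\le1.11\,m^{1/3}+2$ and $m>100$, its surplus is at least
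\[
 8m^{1/3}-2k\ \ge\ 6.4\,m^{1/3}\ \ge\ 8\Bigl(\frac{m+1}2\Bigr)^{1/3}=:h .
\]
By induction, all states of dimension at most $(m+1)/2$ and surplus at least $h$ are solved. Lemma~\ref{lem:reuse} solves this state, and hence the original one.
\end{proof}

\begin{remark}[A linear order is necessary]
\label{rem:lower}
\citet{cfi1992} construct non-isomorphic graphs on $O(\ell)$ vertices that the test of order $\ell$ does not distinguish. A graph on $d$ vertices with adjacency matrix $M$ gives a cloud in $\R^d$ with Gram matrix $I+M/d$. Its two distances encode adjacency and non-adjacency. Hence $w(d)=\Omega(d)$.
\end{remark}

\section{Completeness at Order $d-2$}
\label{sec:six}

Theorem~\ref{thm:main} improves on $d-1$ only for large $d$. In small dimensions, Theorem~\ref{thm:amp} can be applied directly.

Call a state \emph{bad} if it is unsolved, has dimension $m\in\{4,5,6\}$, and has level at least $m-2$. For $m\ge5$, pinning any point of a bad state gives a bad state, by Lemma~\ref{lem:pin}(ii).

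\begin{lemma}
\label{lem:bad}
In a bad state of dimension $m$, every $D_a$ has dimension at most one, and every canonical set is an $(m-2)$-design.
\end{lemma}

\begin{proof}
Suppose $\dim D_a\ge2$. For $m=4$ the state is solved by Lemma~\ref{lem:pin}(iii). For $m\ge5$ it is solved by Lemma~\ref{lem:pin}(ii) and Corollary~\ref{cor:basic}. This proves the first claim.

Suppose the state is reducible. By the first claim and Lemma~\ref{lem:pin}(i), no point has nonzero projections on both summands. Each summand has dimension at most $m-1$, so Corollary~\ref{cor:basic} and Lemma~\ref{lem:glue} solve the state. Thus bad states are irreducible. They are not elementary, by Lemma~\ref{lem:elementary}. A bad state is therefore $(m-4)$-isotropic, and Theorem~\ref{thm:amp} applies.
\end{proof}

\begin{lemma}
\label{lem:sixpoints}
Every canonical set of a bad state of dimension $4$ has at least six points.
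\end{lemma}

\begin{proof}
Otherwise the set, being a $2$-design, is a regular simplex $\{z_1,\dots,z_5\}$. The only linear relation among its vertices is $\sum z_i=0$. Let $Pa\ne0$, and partition the vertices by the value of $\ip{z_i}a$. By \eqref{eq:sum}, the sum of each block lies in $D_a=\R Pa$. There are thus exactly two blocks, and $Pa$ is a multiple of some $z_i$ or some $z_i+z_j$.

Label the vertex $i$ by the multiset of pairs $(\chi(\ta,x),\tau)$ with $Px=\tau z_i\ne0$. Label the edge $ij$ in the same way, using $z_i+z_j$. If $x$ and $y$ have directions $\pm z_i$ and $\pm z_j$, then $\chi(\ta,x,y)$ determines the labels of $i$, $j$ and $ij$, by \ref{P3}.

Take $a$ with direction $\pm z_1$. The sum of those $z_i$, $i\ge2$, for which $i$ and $1i$ carry two prescribed labels lies in $D_a=\R z_1$. No nonempty proper subset of $\{z_2,\dots,z_5\}$ has its sum on this line. So the four other vertices share a label, and so do the four edges at vertex $1$. Since vertex $1$ was arbitrary, there is only one vertex label and one edge label.

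Given $\ta'$, the same colours and signs select a regular simplex in $V'$, and its vertices and edges carry these same two labels. The numbers of points with zero projection also agree, colour by colour. Since $|S|=|S'|$, all points of $S'$ are accounted for. Any isometry between the two simplices now gives a bijection that solves the state, a contradiction.
\end{proof}

\begin{theorem}[Completeness at order $d-2$]
\label{thm:six}
For every $d\ge6$, the WL test of order $d-2$ is complete in $\R^d$.
\end{theorem}

\begin{proof}
If $S$ spans at most five dimensions, Corollary~\ref{cor:basic} applies. Otherwise, pin points until the dimension is six. It suffices to show that no bad state has dimension six. Suppose one does.

Its direction set $Y$ is a $4$-design with $Y=-Y$, and hence a $5$-design. Lemma~\ref{lem:lp} with $k=1$ gives $c:=\mu(Y)\ge1/\sqrt8$. Thus $\gamma:=c/(1+c)>1/5$. Let $y$ belong to a closest pair of $Y$, and put $L=Y_{y,c}$. This is a canonical set of a bad state of dimension five. It is a $3$-design by Lemma~\ref{lem:bad}. Its slices along directions of that state are $2$-designs with at least six points, by Lemmas~\ref{lem:bad} and~\ref{lem:sixpoints}.

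\textit{Step 1: the inner products in $L$.}
Let $u_1,u_2\in L$ have inner product $\beta\in(-1,1)$, and put $x_i=cy+\sqrt{1-c^2}\,u_i\in Y$. The points $z\in Y$ with $\ip z{x_1}=\ip z{x_2}=c$ include $y$. They have a common projection on $\operatorname{span}(x_1,x_2)$, and their squared distance from this plane is
\[
 \rho^2=\frac{(1-c^2)(1+\beta)}{2c^2+(1-c^2)(1+\beta)}>0 .
\]
Their normalised components orthogonal to the plane form a set $K$. It is a slice of a slice, and so a canonical set of a bad state of dimension four. Thus $|K|\ge6$. At most five vectors in $\R^4$ have pairwise negative inner products, so $\mu(K)\ge0$. On the other hand, $1-\rho^2+\rho^2\mu(K)\le c$. Hence $\rho^2\ge1-c$, which rearranges to $\beta\ge2\gamma-1$. Together with \eqref{eq:link},
\begin{equation}
\label{eq:window}
 2\gamma-1\le\beta\le\gamma .
\end{equation}
If $\beta=2\gamma-1$, then $\rho^2=1-c$ and $\mu(K)=0$.

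\textit{Step 2: $L=-L$.}
Suppose $u\in L$ and $-u\notin L$. By \eqref{eq:window}, the cubic $f(\tau)=(1-\tau)(\tau-\gamma)(\tau-2\gamma+1)$ is nonpositive at $\ip u{u'}$ for every $u'\in L$. Its spherical mean in dimension five is $2\gamma(\gamma-1/5)>0$. This contradicts the $3$-design property.

\textit{Step 3: $L$ consists of ten equiangular lines.}
Let $L$ occupy $N\ge5$ lines. By Step~2 and \eqref{eq:window}, non-parallel points of $L$ have inner products of absolute value at most $\min(\gamma,1-2\gamma)\le1/3$. For each $u\in L$, the squared inner products with the other $N-1$ lines sum to $N/5-1$. Thus $N/5-1\le(N-1)/9$, that is, $N\le10$.

Suppose $N=5$, so that the lines are orthogonal. The state containing $L$ is not elementary, so it has a direction $e\notin L$. The slice of $L$ at the largest inner product with $e$ has at most five points, which is impossible.

Hence $N>5$, and each $u\in L$ has an inner product $\beta\in(0,1)$ with some point of $L$. The slice at $(u,\beta)$ accounts for at least six lines. A slice at any other nonnegative value spans $\R^4$, and would account for at least four more. Since $N\le10$, there is no such slice. So $7\le N\le10$, and all lines meet at the same angle, with
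\[
 \beta^2=\frac{N-5}{5(N-1)} .
\]
The $N-1$ points $v\in L$ with $\ip vu=\beta$ sum to $(N-1)\beta u$, because their slice has mean zero. Fix one of them, $v_0$. Let $p$ and $q$ count the others with $\ip v{v_0}=\beta$ and $\ip v{v_0}=-\beta$, respectively. Taking the inner product of the sum with $v_0$ gives
\[
 (p-q)\beta=(N-1)\beta^2-1=\frac{N-10}5 .
\]
For $N=7,8,9$ this makes $\beta$ rational, whereas $\beta^2=\frac1{15},\frac3{35},\frac1{10}$. Therefore $N=10$, $\beta=1/3$ and $p=q=4$. The bound $\beta\le\min(\gamma,1-2\gamma)$ then forces $\gamma=1/3$.

\textit{Step 4: the contradiction.}
Apply Step~1 to $u_1=u$ and $u_2=-v_0$, whose inner product is $-1/3=2\gamma-1$. Then $\mu(K)=0$ and $\rho^2=1-c$. The points of $K$ orthogonal to the image of $y$ come from those $z$ that also satisfy $\ip zy=c$. These correspond to the $v\in L$ with $\ip v{u_1}=\ip v{u_2}=1/3$, so there are exactly $q=4$ of them.

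The Gram matrix of the $2$-design $K$ has zero row sums and nonpositive off-diagonal entries. It is thus the Laplacian of a weighted graph, and all its nonzero eigenvalues equal $|K|/4$. Let the component containing the image of $y$ have $s$ vertices. Its block has a one-dimensional kernel, so it equals $(|K|/4)(I-\mathbf 1\mathbf 1^\top/s)$. The diagonal entries give $|K|(s-1)=4s$. The block has no zero entry, so $|K|-s=4$. Hence $s^2-s-4=0$, which has no integer solution.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\paragraph{What has been proved.}
Order $d-1$ is not optimal for any $d\ge6$, and for large $d$ it exceeds the optimum by a constant factor. A distance-based network that simulates the WL test can separate all non-congruent $n$-point clouds in $\R^d$ with features on $n^{2d/3+O(d^{1/3})}$ tuples, in place of $n^{d-1}$.

\paragraph{Open problems.}
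The proof of Theorem~\ref{thm:six} does not cover $d=4,5$, where the designs it produces are too weak. The best constant in Theorem~\ref{thm:main} is also unknown. The edge midpoints of a regular simplex show why $2/3$ appears. A set of midpoints fixed by no nontrivial symmetry is the edge set of a graph on $d+1$ vertices with at most one isolated vertex and no two-vertex component, so it has at least $2d/3$ elements. This limits arguments that remove all symmetry by fixing points. It is not a lower bound for the test.

\paragraph{Limitations.}
The test is run until its colouring is stable, whereas the theorem of \citet{dellerose2023} needs only three rounds. Distances are exact, and no stability under noise is claimed. The results concern the expressive power of a fixed permutation-invariant procedure. Special-purpose congruence algorithms are faster \citep{brass2002}.

\appendix
\section{Two Reconstruction Lemmas}
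\label{app:recon}

The first lemma extends the planar theorem of \citet{dellerose2023} to coloured families with repeated points. It does not depend on the rest of the paper.

\begin{lemma}[Planar families]
\label{lem:plane}
Let $(z_i)$ and $(z'_i)$ be finite coloured families in $\R^2$ with the same multiset of colours. Suppose that the colour of $i$ determines $\|z_i\|$ and $\ms{(\text{colour of }j,\ip{z_i}{z_j}):j}$, by one rule for both families. Then some colour-preserving bijection preserves all inner products.
\end{lemma}

\begin{proof}
The same angles occur between the lines spanned by nonzero vectors in the two families. If there is at most one such line, then either all vectors vanish, or the colour of one nonzero vector determines all coordinates along its line. The claim follows in both cases.

Otherwise, choose $z_i,z_j$ whose lines meet at the least positive angle $\varphi$. The second family has a pair with the same colours and the same inner product. After an orthogonal map, the two pairs coincide. Fix a colour, and let $\delta(p)$ be the difference between the multiplicities of the point $p$, with that colour, in the two families. The function $\delta$ is supported on a set of constant norm. The inner products with $z_i$ have the same distribution in both families, so $\delta$ is odd under reflection in $\R z_i$. It is likewise odd under reflection in $\R z_j$, and it vanishes on both lines.

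By the minimality of $\varphi$, the open sector of angle $\varphi$ between these lines contains no point of either family. So $\delta$ vanishes on the closed sector. The images of this sector under the group generated by the two reflections cover the plane. Hence $\delta=0$.
\end{proof}

\begin{lemma}[Elementary states]
\label{lem:elementary}
Every elementary state is solved.
\end{lemma}

\begin{proof}
Fix $\ta'$. Points with zero projection are matched by colour.

Suppose first that the lines are orthogonal. The same colours of pairs occur in $S'$, so its nonzero projections also lie on mutually orthogonal lines. By \ref{P2}, $\chi(\ta,x)$ determines the multiset of pairs $(\chi(\ta,y),\ip{\hat x}y)$ over the points $y$ with $\hat y=\pm\hat x$. It thus determines the coloured contents of the line of $x$, up to reflection. Colours have equal multiplicities in the two clouds, so each kind of line occurs equally often. Matching lines of the same kind solves the state.

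Suppose next that the common inner product is $-1/m$. Choose $a$ with $Pa\ne0$, and $a'$ with $\chi(\ta',a')=\chi(\ta,a)$. Put $u(x)=\hat a$ if $\hat x=\pm\hat a$. Otherwise let $u(x)$ be the one of $\pm\hat x$ that has negative inner product with $\hat a$. Then $\ip{u(x)}{u(y)}\in\{1,-1/m\}$ for all $x,y$ with nonzero projection. The sign used in $u(x)$ is determined by $\chi(\ta,a,x)$. By \ref{P3}, the same construction in $S'$ gives only these two inner products, and $\chi(\ta,a,x)$ determines the coloured contents of the line of $x$, oriented by $u(x)$. Matching oriented lines of the same kind solves the state.
\end{proof}

\end{document}
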